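# Polynomial Sample Lower Bounds for Least-Label Influence Estimation and Maximization in Continuous-Time Diffusion Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

ConTinEst estimates influence in a network of $N$ nodes by averaging $n$ samples, each summarized by $m$ least random labels. Its published analysis states that $O(\log N)$ samples make all sets of at most $C$ sources accurate at once, when cascade sizes and the other parameters are bounded. We show that this is false. For fixed $m\ge3$, $C$, accuracy, confidence and cascade-size bound, the worst-case number of samples is $\Theta(N^{q/(hq-1)})$, where $h=\lceil m/C\rceil$ and $q=m-(h-1)C$. This is superlinear once $C\ge m$.

The error also defeats greedy selection. For fixed $m\ge5$, we construct instances with two cost values and a prescribed scan order on which the companion algorithm BudgetMax needs $N^{2/(m-2)-o(1)}$ samples to reach any constant ratio. In contrast, a threshold algorithm that adds fresh noise to its tests reaches ratio $1/3-\delta$ with $\tilde O(N^{1/(m-1)})$ samples, for one product with polylogarithmic seed sets and cascades. Finally, for $N\ge1000C$, averaging the estimates of any mergeable cardinality sketch that is accurate at all scales requires $\Omega(\min\{C^2,N\})$ bits per node for uniform accuracy.

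## 1. Introduction

A platform that plans viral campaigns has to compare a great many seed sets, and it cannot evaluate them exactly. Du, Liang, Balcan, Gomez-Rodriguez, Zha and Song (2016) handle this in two stages. The estimator ConTinEst, introduced by Du et al. (2013) and built on the least-label lists of Cohen (1997), is computed once. The threshold greedy algorithm BudgetMax then queries it repeatedly. The estimator has also served as a subroutine elsewhere (He and Kempe, 2016). Such a design can ask for three different things:

- **Accuracy on fixed sets:** the estimates are correct for sets chosen before the samples are drawn.
- **Accuracy along a run:** they are correct for the sets that an algorithm reaches by following earlier estimates.
- **Uniform accuracy:** they are correct for all sets of at most $C$ sources.

Theorem 1 of Du et al. (2016) asserts uniform accuracy, and the authors recommend five or ten labels per sample. Take five labels, 10,000 samples and a million isolated nodes. In the first sample, the nodes that hold the five least labels look exactly like the whole network. Their influence is at most 5, but their estimate has mean at least 100. *Our first goal is to find how many samples uniform accuracy really takes.*

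It is known that an adversary can mislead cardinality sketches (Reviriego and Ting, 2020; Ahmadian and Cohen, 2024; Cohen et al., 2024), and the example uses the same idea of collecting the items that determine a sketch. Our question concerns a constant number of sources acting on an average of many sketches. Sadeh et al. (2020) bound the number of simulations needed when each one is evaluated exactly. Pooled sketches (Cohen et al., 2014), reverse sampling (Borgs et al., 2014) and recent fast algorithms (Seddighin, 2026; Zhang, 2026) use other estimators, and our bounds do not apply to them. We know of no earlier polynomial lower bound for ConTinEst.

A badly estimated set is harmless if no algorithm finds it. Du et al. (2016) close by asking what the random error does to submodularity, and whether another algorithm tolerates it better. Known impossibility results for approximate oracles let an adversary choose the errors (Horel and Singer, 2016; Hassidim and Singer, 2017; Bateni et al., 2017). Known algorithms assume independent noise (Hassidim and Singer, 2017; Bhawalkar et al., 2025) or uniformly small error (Aggarwal, 2026). The error of ConTinEst is random, strongly correlated and not uniformly small. *Our second goal is to decide whether greedy selection is itself misled by this error.*

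Our contributions are the following.

- We determine the sample complexity of uniform accuracy up to a constant factor, for fixed parameters and bounded cascades (Theorem 1). With five labels it is $\Theta(N^{1/4})$ for single sources and $\Theta(N^{5/4})$ for five sources.
- We show that, between these scales, the estimate can be polynomially far from every nonnegative submodular function (Corollary 4).
- We prove a space lower bound for averaging any mergeable sketch that is accurate at all scales. It is tight up to logarithms for $C\le\sqrt N$ (Theorem 5).
- For $m\ge5$, we construct instances with two cost values and a prescribed scan order on which BudgetMax builds an outlier step by step and fails (Theorem 6). With five labels it needs $N^{2/3-o(1)}$ samples.
- We show that fresh noise in the threshold tests prevents this (Theorem 7). With five labels, one product, and polylogarithmic seed sets and cascades, $\tilde O(N^{1/4})$ samples then suffice (Corollary 8).

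Section 2 treats estimation, Section 3 treats maximization, and Section 4 concludes. The appendices contain the complete proofs.

## 2. Influence Estimation

### 2.1 Continuous-Time Networks and the Least-Label Estimator

Each edge of a directed network on a set $\mathcal V$ of $N$ nodes has an independent random transmission time. Fix a time window $T$. A source set $A$ *reaches* the nodes within shortest-path distance $T$ of it, including $A$ itself. The influence $\sigma(A)$ is the expected number of nodes reached. It is monotone and submodular. We write $\sigma(z|G)=\sigma(G\cup\{z\})-\sigma(G)$, and likewise for estimates.

ConTinEst draws $n$ independent samples of the transmission times. In each sample, every node receives $m\ge3$ independent $\mathrm{Exp}(1)$ labels, one for each *coordinate* $u=1,\dots,m$. Let $S_l(A)$ be the number of nodes that $A$ reaches in sample $l$, and let $r^{l,u}(A)$ be their least label in coordinate $u$. Then

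$$Z_l(A)=\frac{m-1}{\sum_{u}r^{l,u}(A)},\qquad \hat\sigma(A)=\frac1n\sum_{l=1}^nZ_l(A),$$

with $Z_l(\emptyset)=0$. Each $Z_l$ is monotone.

For a fixed nonempty $A$, put $W_l(A)=Z_l(A)/S_l(A)$. Given the transmission times, $W_l(A)$ is distributed as $(m-1)/\Gamma$, where $\Gamma$ is a sum of $m$ independent $\mathrm{Exp}(1)$ variables. Since $\Pr\{\Gamma\le x\}\le x^m/m!$, we have

$$\mathbb E\,W_l(A)=1,\qquad \mathbb E\,W_l(A)^2=\frac{m-1}{m-2}\le2,\qquad \Pr\{W_l(A)\ge y\}\le(e/y)^m.\tag{1}$$

### 2.2 The Sample Complexity of Uniform Accuracy

**Intuition.** One sample spoils the average if all $m$ of its least labels are of order $1/n$. Several sources can share this work, each supplying small labels in its own block of coordinates. The most even split among $C$ sources has $q$ blocks of size $h$ and $C-q$ blocks of size $h-1$, where

$$h=\lceil m/C\rceil,\qquad q=m-(h-1)C.$$

Note that $1\le q\le C$ and $hq\ge2$. The larger blocks are the bottleneck, so about $n(Nn^{-h})^q$ samples can be spoiled. This number equals one at $n=N^\gamma$, where

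$$\gamma=\frac{q}{hq-1}.$$

**Theorem 1.** *Let $m\ge3$, $C\ge1$ and $0<\alpha<1$. There are positive constants $K=K(m,C)$ and $K'=K'(m,C,\alpha)$ with the following properties.*

*(i) Suppose that any $C$ sources reach at most $a$ nodes, and let $0<\epsilon\le a$. If*
$$n\ge K(a/\epsilon)^2\,(N^q/\alpha)^{1/(hq-1)},$$
*then with probability at least $1-\alpha$, $|\hat\sigma(A)-\sigma(A)|\le\epsilon$ for all $|A|\le C$.*

*(ii) Suppose that a network contains $N$ nodes without outgoing edges, and let $B\ge1$. If*
$$n\le K'N^\gamma/B^2,$$
*then with probability at least $1-\alpha$, some set $A$ of at most $C$ of these nodes has $\hat\sigma(A)\ge B$, although $\sigma(A)\le C$.*

Hence, for fixed $m$, $C$, $a\ge C$, $\epsilon$ and $\alpha<1/2$, the worst-case sample complexity is $\Theta(N^\gamma)$. For five labels the exponents are:

| $C$ | 1 | 2 | 3 | 4 | $\ge5$ |
|---|---|---|---|---|---|
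| $\gamma$ | $1/4$ | $1/2$ | $2/3$ | $1$ | $5/4$ |

**Remark 1.** Theorem 1 of Du et al. (2016) also involves an upper bound $a$ on the number of nodes reached. On the edgeless network with $a=C$, it prescribes $O(\log N)$ samples, which part (ii) refutes for every $C$. With the most generous choice $a=N$, it prescribes $O(N\log N)$ samples, which part (ii) refutes for $C\ge m$. The published proof applies Bernstein's inequality as though $a$ bounded $Z_l(A)$, whereas it bounds only $S_l(A)$.

**Analysis.** The upper bound has two ingredients. The first bounds the worst set in one sample, however the neighborhoods overlap.

**Lemma 2.** *In every network, for $y\ge m-1$,*
$$\Pr\Big\{\max_{1\le|A|\le C}W_1(A)\ge y\Big\}\le C^mN^q\Big(\frac{m-1}{y}\Big)^{hq}.$$

The second is a truncation argument in the manner of Fuk and Nagaev (1971). It says that a large error almost always requires one very large term.

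**Lemma 3.** *Let $\mathcal A$ be a fixed family of nonempty sets, each reaching at most $a$ nodes. Let $\lambda=a/\epsilon\ge1$ and $R\ge1$, and suppose $y:=n/(2\lambda R)\ge4\lambda$. Then*
$$\Pr\Big\{\max_{A\in\mathcal A}|\hat\sigma(A)-\sigma(A)|>\epsilon\Big\}\le n\Pr\Big\{\max_{A\in\mathcal A}W_1(A)>y\Big\}+2|\mathcal A|\Big(\frac{4e\lambda}{y}\Big)^R.$$
*Consequently, for one such set, every $n$, and a constant $K_m$ depending only on $m$,*
$$\Pr\{|\hat\sigma(A)-\sigma(A)|>\epsilon\}\le K_m(\lambda^2/n)^{m-1}.\tag{2}$$

Appendix A.1 proves both lemmas and the theorem.

### 2.3 Loss of Submodularity

For $C\ge2$ we have $\gamma>1/h\ge1/(m-1)$. So there is a range of $n$ in which every singleton is accurate but some small set is not.

**Corollary 4.** *Fix $m\ge3$, $C\ge2$ and $1/(m-1)<\beta<\gamma$. Take $n=\lceil N^\beta\rceil$ on the edgeless network. With probability $1-o(1)$, if a nonnegative submodular function $f$ satisfies $f\le\hat\sigma\le Lf$ on all sets of size at most $C$, then $L\ge N^{(\gamma-\beta)/3}/(2C)$.*

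*Proof.* By Theorem 1(i) for single sources, all singleton estimates are at most 2 with probability $1-o(1)$. Subadditivity then gives $f(A)\le2C$ for $|A|\le C$. Now apply Theorem 1(ii) with $B=N^{(\gamma-\beta)/3}$. Its hypothesis holds for every fixed $\alpha$ once $N$ is large. ∎

### 2.4 Other Mergeable Sketches

One might hope to repair the estimator by choosing a better cardinality sketch. A *$b$-bit mergeable sketch*, with $b\ge1$, is a random map $\phi:2^{\mathcal V}\to\{0,1\}^b$ together with a nonnegative decoder $\psi$, such that $\phi(X\cup X')$ is determined by $\phi(X)$ and $\phi(X')$. By accuracy at all scales we mean only that

$$\Pr\{\psi(\phi(X))\ge|X|/2\}\ge2/3\quad\text{for every fixed }X\subseteq\mathcal V.\tag{3}$$

The *averaging estimator* uses one copy of the sketch per sample, independent of the transmission times. It averages the $n$ decoded sizes of the sets reached from $A$. It stores $nb$ bits per node.

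**Theorem 5.** *Let $N\ge1000C$, and let the sketch satisfy (3). Suppose that, on every $N$-node network in which any $C$ sources reach at most $25C$ nodes, the averaging estimator has error at most $C$ on all $C$-sets simultaneously with probability at least $2/3$. Then $nb\ge\min\{C^2,N/32\}$.*

The proof is in Appendix A.2.

**Remark 2.** The bound is tight up to logarithms for $C\le\sqrt N$. Run ConTinEst with both $m$ and $n$ of order $C\log N$, rounding labels to $O(\log N)$ bits. The Chernoff bound for $\Gamma$ makes every $W_l(A)$ close to 1, and Hoeffding's inequality controls the averages of the $S_l(A)$.

The bound can be avoided by giving up (3). If the reach bound $a=25C$ is known, clip each $Z_l$ at a large constant times $a$. By (1) and Hoeffding's inequality, $m=3$ and $n=O(C\log N)$ then suffice. In the next section the estimator is left unchanged.

## 3. Influence Maximization

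### 3.1 The Algorithm

One product is enough for our lower bound. Node $z$ has cost $c(z)\in(0,1]$, the budget is 1, and OPT is the largest influence of an affordable set.

In this case BudgetMax, with parameter $\delta$, works as follows. It sets $d=\max_z\hat\sigma(\{z\})$ and performs one *run* for each density $\rho\in\{d/2,(1+\delta)d/2,\dots,Nd/2\}$:

1. Let $d_\rho$ be the largest $\hat\sigma(\{z\})$ among nodes with $\hat\sigma(\{z\})\ge\rho c(z)$, and let $G=\emptyset$.
2. For $w=d_\rho,\ d_\rho/(1+\delta),\dots$ down to $\delta d/N$, and then for $w=0$, scan the nodes. Add $z$ to $G$ if it is affordable and $\hat\sigma(z|G)\ge\max\{w,\rho c(z)\}$.

It outputs the best run. We take the scan order to be the numbering of the nodes, which is fixed before any label is drawn. With uniformly accurate estimates, the guarantee of Du et al. (2016) is a ratio of about $1/4$.

### 3.2 A Lower Bound for BudgetMax

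**Intuition.** The sum $\sum_lZ_l$ ordinarily fluctuates by about $\sqrt n$. The largest single term over all nodes and samples is about $(Nn)^{1/m}$, which exceeds $\sqrt n$ when $n\ll N^{2/(m-2)}$. Such a term may be far too small to spoil an estimate. It is nevertheless large enough to decide which of many equal nodes first crosses a nearby threshold.

Once that node is selected, one sample has $m$ small least labels. A node that lowers the largest of them now has an inflated gain, so it is selected too, and the next such gain is larger still. After polylogarithmically many selections, an expensive node of influence 1 appears to be worth the entire budget.

**Theorem 6.** *Fix $m\ge5$, $0<\delta\le1/2$ and $0<\kappa<1/(6m+2)$. For all large $n$ and every integer $C$ with $\log^5n\le C\le n^\kappa$, there is a one-product instance, with a prescribed scan order, on*
$$N=\Theta\big(n^{(m-2)/2+(3m+1)\kappa}\big)$$
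*nodes with the following properties.*

- *Transmission times are exponential, each node reaches at most three nodes, and there are two cost values.*
- *Affordable sets have fewer than $2C$ nodes, and $\mathrm{OPT}\ge C$.*
- *With probability $1-o(1)$, every run of BudgetMax on ConTinEst with $n$ samples returns a set of influence $O(\log^4n)$.*

Since $\kappa$ is arbitrary, a constant worst-case ratio requires $n\ge N^{2/(m-2)-o(1)}$. Every run fails, so comparing the runs on fresh samples does not help. With $C=\lceil\log^5n\rceil$, the published sample bound for this instance is polylogarithmic.

**Analysis.** Put

$$D=n^{1/2+\kappa},\qquad Y_0=n^{1/2+2\kappa},\qquad Y=n^{1/2+3\kappa},\qquad t=\lceil\log^4n\rceil.$$

All paths below have one edge, so each stated probability of transmission within $T$ can be realized by an exponential density. The nodes, in scan order, are as follows.

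1. An *anchor* $o$. It has edges to two private leaves, with probabilities chosen so that $\sigma(\{o\})=(1+\delta)^2(1+D/n)$.
2. Isolated *amplifiers*, in consecutive blocks $\mathcal B_{i_0},\dots,\mathcal B_{i_1}$. Here $|\mathcal B_i|=\lceil2^i\log^2n\rceil$, $i_0=\lfloor\log_2(Y_0/(m-1))\rfloor$ and $i_1=\lceil\log_2n^{1+2\kappa}\rceil$.
3. $\lceil n^{1+4\kappa}\rceil$ isolated *expensive* nodes.
4. $M=\lceil Y^mn^{\kappa-1}\rceil$ *starters*. Each has an edge of probability $p$ to one shared hub, where $1+p=(1+\delta)(1+D/n)-Y/n$. Thus $p\to\delta$.
5. The hub and the two leaves.

Let $c=2(1+\delta)^{-J}$, where $J$ is the least integer for which $c\le1/C$. Then $c>1/(2C)$. Expensive nodes cost $1-tc$, and all other nodes cost $c$. Any $C$ amplifiers are affordable and have influence $C$. An affordable set that contains an expensive node has at most $t+1$ nodes.

Write $w_j=\hat\sigma(\{o\})/(1+\delta)^j$. The following claims hold together with probability $1-o(1)$.

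**Claim 1.** *Every run either returns at most two nodes, or has $\rho c\le w_2$ and begins its scan at threshold $w_2$ with $G=\{o,v\}$. Here $v$ is a starter, and $Z_l(\{o,v\})>Y_0$ for some sample $l$.*

**Claim 2.** *In the second case, when that scan has passed the amplifiers, $|G|\le t$ and $r^{l,u}(G)\le n^{-1-2\kappa}$ for every $u$.*

**Claim 3.** *That scan then selects an expensive node.*

Every run therefore has influence at most $3(t+1)$, which proves Theorem 6. Appendix B.1 proves the claims.

### 3.3 Noisy Tests Tolerate the Error

**Intuition.** The construction relies on a sharp threshold, which lets a tiny error decide which node is selected. If fresh noise makes the close decisions instead, the selected sets are essentially independent of the labels. Accuracy on fixed sets is then enough. This idea comes from the sparse vector technique and its use against adaptive overfitting (Dwork et al., 2015; Hassidim et al., 2020). Paying only for positive answers is also the theme of Cohen and Lyu (2023). We give a direct coupling proof, because the estimates here have unbounded terms.

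A *threshold algorithm* accesses the network only through tests of the form "is $\sigma(A)-\sigma(A')\ge\theta$?". Suppose that, whatever the answers, it makes at most $Q$ tests and receives at most $H\ge1$ positive answers, and that each tested set reaches at most $a$ nodes. The *noisy rule* answers yes exactly when

$$\hat\sigma(A)-\hat\sigma(A')+\tau\xi\ge\theta,\qquad \tau=\frac{\epsilon}{\log(3Q/\alpha)},$$

where $\xi$ is a fresh $\mathrm{Exp}(1)$ variable.

**Theorem 7.** *Let $m\ge3$ and $0<\epsilon,\alpha<1$. For a suitable $K=K(m)$, suppose that*
$$n\ge K\Big(\frac{aH}{\alpha\tau}\Big)^2\Big(\frac Q\alpha\Big)^{1/(m-1)}.$$
*Then with probability at least $1-\alpha$, every yes of the noisy rule has $\sigma(A)-\sigma(A')\ge\theta-\epsilon$, and every no has $\sigma(A)-\sigma(A')<\theta$.*

The exponent $1/(m-1)$ is optimal for this rule. On the edgeless network, test $\sigma(\{z\})\ge3$ for each $z$ until the first yes. Theorem 1(ii) with $C=1$ produces a false yes unless $n=\Omega(N^{1/(m-1)})$.

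**Corollary 8.** *Fix $m\ge3$. Consider one product with arbitrary costs, where affordable sets have at most $C$ nodes and each node reaches at most $s$ nodes. For $0<\delta<1/3$, a polynomial-time algorithm that sees only values of $\hat\sigma$ achieves ratio $1/3-\delta$ with probability at least $1-\alpha$, using*
$$n=N^{1/(m-1)}\cdot\mathrm{poly}(C,s,1/\delta,1/\alpha,\log N)$$
*samples.*

Appendix B.2 proves both statements. The corollary covers the instances of Theorem 6. For polylogarithmic $C$, the two algorithms therefore need polynomially different numbers of samples from the same estimator.

## 4. Conclusion

For fixed parameters and bounded cascades, ConTinEst needs $\Theta(N^{q/(hq-1)})$ samples for uniform accuracy. We have also answered the two closing questions of Du et al. (2016). The random error can destroy submodularity by a polynomial factor, and a noisy threshold algorithm tolerates it with polynomially fewer samples than BudgetMax. These are worst-case asymptotic statements, and they do not dispute the published experiments.

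We have not proved that $N^{2/(m-2)+o(1)}$ samples suffice for BudgetMax on networks with small cascades, nor that Theorem 6 extends to uniform costs or a random scan order. We also do not know whether an algorithm that sees only $\hat\sigma$ can beat the exponent $1/(m-1)$.

## Appendix A. Complete Proofs for Section 2

### A.1 Uniform Accuracy

**Proof of Lemma 2.** Condition on the transmission times. For a node $v$, put $\eta_v^u=S_1(\{v\})\,r^{1,u}(\{v\})$. Each $\eta_v^u$ is $\mathrm{Exp}(1)$, and the vectors $(\eta_v^u)_{v}$ are independent for different $u$. Let $x=(m-1)/y\le1$. Call a block of coordinates *covered* if some node $v$ has $\eta_v^u\le x$ throughout the block.

Suppose $W_1(A)\ge y$. Then $S_1(A)\,r^{1,u}(A)\le x$ for each $u$. A source $v\in A$ that attains this least label has $\eta_v^u\le x$, since $S_1(\{v\})\le S_1(A)$. So the coordinates split into $C$ covered blocks, some possibly empty. There are $C^m$ possible splits.

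In any split, the $q$ largest blocks contain at least $hq$ coordinates. Otherwise the $q$-th largest block, and every later one, has size at most $h-1$. The total would then be less than $hq+(h-1)(C-q)=m$.

A block of size $j$ is covered with probability at most $Nx^j$, and disjoint blocks are covered independently. The $q$ largest are therefore all covered with probability at most $N^qx^{hq}$. A union bound over the splits finishes the proof. ∎

**Proof of Lemma 3.** We use Bennett's inequality (Bennett, 1962) in the following form. If independent variables lie in $[0,b]$ and have total variance at most $V$, their sum deviates from its mean by $x$ or more with probability at most $2(eV/(bx))^{x/b}$.

Fix $A$ and let $X_l=S_l(A)\min\{W_l(A),y\}$. By (1),
$$0\le X_l\le ay,\qquad \mathbb EX_l^2\le2a^2,\qquad 0\le\sigma(A)-\mathbb EX_l\le2a/y\le\epsilon/2.$$
Take $b=ay$, $V=2na^2$ and $x=n\epsilon/2$. The average of the $X_l$ is then within $\epsilon$ of $\sigma(A)$, except with probability $2(4e\lambda/y)^R$. This average equals $\hat\sigma(A)$ for all $A\in\mathcal A$ unless some $W_l(A)$ exceeds $y$. The first statement follows.

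For (2), take $R=m-1$. By (1), the bound is at most
$$2\lambda Re^my^{1-m}+2(4e\lambda/y)^{m-1}=O_m\big((\lambda^2/n)^{m-1}\big).$$
If $y<4\lambda$, then $n<8R\lambda^2$, and (2) is trivial for a large enough $K_m$. ∎

**Proof of Theorem 1(i).** Apply Lemma 3 to all nonempty sets of size at most $C$, of which there are at most $N^C$. Take $R=C(hq-1)$ and write $\mu=(N^q/\alpha)^{1/(hq-1)}$. The hypothesis gives $y\ge K\lambda\mu/(2R)$, which is at least $\max\{4\lambda,m-1\}$ for large $K$.

By Lemma 2, the first term in Lemma 3 is at most
$$2\lambda R\,C^m(m-1)^{hq}N^qy^{1-hq}\le2R\,C^m(m-1)^{hq}(2R/K)^{hq-1}\alpha,$$
where we used $\lambda\ge1$ and $hq\ge2$. Since $\mu^R\ge N^C/\alpha$, the second term is at most $2(8eR/K)^R\alpha$. For large $K=K(m,C)$, each term is at most $\alpha/2$. ∎

**Proof of Theorem 1(ii).** Split the coordinates into $q$ blocks of size $h$ and $C-q$ blocks of size $h-1$. Let $x=1/(2Bn)$. Call a sample *spoiled* if, for each block, one of the $N$ given nodes has all its labels in that block at most $x$. These at most $C$ nodes form a set with $Z_l(A)\ge(m-1)/(mx)\ge Bn$, and hence $\hat\sigma(A)\ge B$.

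A label is at most $x$ with probability at least $\pi:=1/(4Bn)$. A block of size $j$ therefore has a suitable node with probability at least
$$1-e^{-N\pi^j}\ge\tfrac12\min\{1,N\pi^j\},$$
independently across blocks and samples. Take $K'\le1/16$. Since $\gamma(h-1)\le1$, we have $N\pi^{h-1}\ge1$. Since $hq\le2(hq-1)$, we also have
$$n(N\pi^h)^q\ge N^q(16B^2n)^{-(hq-1)}\ge\frac1{16K'}.$$

Let $\ell=1+\log(C/\alpha)$. If $N\pi^h\ge\ell$, the first sample is spoiled except with probability $Ce^{-\ell}\le\alpha$. Otherwise $\min\{1,N\pi^h\}\ge N\pi^h/\ell$, so each sample is spoiled with probability at least $2^{-C}\ell^{-q}/(16K'n)$. No sample is spoiled with probability at most $\exp(-2^{-C}\ell^{-q}/(16K'))$. This is at most $\alpha$ for small $K'$. ∎

### A.2 Mergeable Sketches

**Proof of Theorem 5.** We use two facts.

First, if each of $k$ events has probability at least $0.66$, then at least $k/4$ of them occur with probability greater than $1/2$. This is Markov's inequality applied to the number that fail.

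Second, a minimal set $X$ with $\phi(X)=\phi(\mathcal V)$ has at most $b$ elements. Such sets are the cores of Cohen et al. (2024), and we include the argument. Suppose $X_1,X_2\subseteq X$ have equal sketches and $x\in X_1\setminus X_2$. Then $X_2\cup(X\setminus X_1)$ has the same sketch as $X$ and omits $x$, contradicting minimality. So all $2^{|X|}$ subsets of $X$ have distinct sketches. Mergeability also shows that every superset of $X$ has sketch $\phi(\mathcal V)$.

*Case 1: $b\le C$.* Use the edgeless network, and let $k=\min\{n,\lfloor C/b\rfloor\}$. Let $A$ be a $C$-set that contains such a minimal set for each of the first $k$ samples. By (3) and the first fact, its estimate is at least $kN/(8n)$ with probability greater than $1/2$. As $\sigma(A)=C$, the assumed accuracy forces $kN/(8n)\le2C$. This rules out $k=n$. Hence $k\ge C/(2b)$, and $nb\ge N/32$.

*Case 2: $b>C$.* It suffices to show $n>C$. Take a hub with $24C-1$ leaves, whose edges always transmit within $T/2$. Each remaining node has an edge to the hub. That edge transmits within $T/2$ with probability $1/(100C)$, and otherwise takes longer than $T$. Any $C$ sources reach at most $25C$ nodes, and any $C$ of the remaining nodes have influence at most $1.24C$.

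Suppose $n\le C$. In each sample, some remaining node reaches the hub with probability at least $1-e^{-9}$. Choose a set $A$ of $C$ remaining nodes that includes such a node for every sample that has one. This choice is independent of the sketches. By (3), each sample reports at least $12C$ with probability at least $0.66$. The estimate of $A$ is therefore at least $3C$ with probability greater than $1/2$, a contradiction. ∎

## Appendix B. Complete Proofs for Section 3

### B.1 The Lower Bound for BudgetMax

The number of amplifiers is $L=O(n^{1+2\kappa}\log^2n)$. Since $M\ge n^{3/2}$, we have $N=\Theta(M)$, as the theorem states. Let
$$\Delta_l(z|G)=Z_l(G\cup\{z\})-Z_l(G)\ge0.$$
For each sample $l$, let $U_l$ consist of the amplifiers $z\in\mathcal B_i$, over all $i$, that have some label at most $2^{-i}$ in that sample.

We first establish five events, each of probability $1-o(1)$.

**(E1)** *For $y\in\{\sqrt n,Y_0\}$, all $|G|\le t$ and all $z$,*
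$$\Big|\sum_l\min\{\Delta_l(z|G),y\}-n\sigma(z|G)\Big|\le y\log^9n.$$

For fixed $G$ and $z$, the $\Delta_l$ are independent, with mean $\sigma(z|G)$ and second moment at most $18(t+1)^2$ by (1). Truncation changes the expected sum by $O(nt^2/y)=O(y\log^8n)$. By Bernstein's inequality, the truncated sum deviates from its mean by $\frac12y\log^9n$ with probability $\exp(-\Omega(\log^9n))$. There are only $\exp(O(\log^5n))$ pairs $(G,z)$, which proves (E1).

For the same $G$, $z$ and $y$, event (E1) gives

$$n\hat\sigma(z|G)\ge n\sigma(z|G)+\max_l\Delta_l(z|G)-2\sqrt n\log^9n,\tag{4}$$

$$\max_l\Delta_l(z|G)\le y\ \Longrightarrow\ n\hat\sigma(z|G)\le n\sigma(z|G)+y\log^9n.\tag{5}$$

**(E2)** *Every set with at most two nodes other than $o$ is estimated within $\delta^2/10$. The anchor is estimated within $(\log n)/\sqrt n$, and $Z_l(\{o\})\le Y$ for all $l$.*

By (2), the first statement fails with probability $O(N^2n^{1-m})=O(n^{-1+(6m+2)\kappa})=o(1)$. The others follow from Chebyshev's inequality and (1). On this event,

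$$|nw_1-n(1+p)-Y|\le\sqrt n\log n,\qquad |nw_2-n-D|\le\sqrt n\log n.\tag{6}$$

**(E3)** *In some sample, all $m$ labels of some starter are at most $1/(4Y)$.*

There are $Mn$ independent trials, each of probability at least $(8Y)^{-m}$, and $Mn(8Y)^{-m}\ge8^{-m}n^\kappa\to\infty$.

**(E4)** *Suppose a starter $v$ and a sample $l$ satisfy $Z_l(\{o,v\})>Y_0$ and $|U_l|\le t-2$. Then $Z_{l'}(\{o,v,z\}\cup U_l)\le\sqrt n$ for every $l'\ne l$ and every amplifier $z$.*

By (1), the expected number of such pairs $(v,l)$ is $O(MnY_0^{-m})=O(n^{(m+1)\kappa})$. Conditioning on sample $l$ fixes $U_l$ and leaves the other samples unchanged. So the conclusion fails for a given pair with conditional probability at most $nL(3e(t+1)/\sqrt n)^m$. The total failure probability is $\tilde O(n^{2-m/2+(m+3)\kappa})$. This is $o(1)$, since $m\ge5$ and $(m+3)\kappa<1/4$.

Now let $v$ be the first starter with $\hat\sigma(v|\{o\})\ge w_1$, and let $l$ be the first sample with $Z_l(\{o,v\})>Y_0$. Both exist on (E1)–(E3):

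- The starter in (E3) raises the estimate of that sample from at most $Y$ to at least $3Y$. It passes $w_1$ by (4) and (6).
- By (5) with $y=Y_0$, and (6), any starter that passes $w_1$ has some increment greater than $Y_0$.

If $v$ or $l$ does not exist, set $l=1$. The index $l$ is independent of the labels of the amplifiers and the expensive nodes. Put $x=n^{-1-3\kappa}$.

**(E5)** *In sample $l$:*

- *(a) for all $i$ and $u$, some node of $\mathcal B_i$ has label at most $2^{-i-2}$ in coordinate $u$;*
- *(b) $|U_l|\le t-2$;*
- *(c) every amplifier label is at least $x$;*
- *(d) for every $u$, some expensive node has label at most $x/2$ in coordinate $u$.*

Part (a) fails with probability $O(\log n)\,e^{-(\log^2n)/4}$. Part (b) follows from $\mathbb E|U_l|=O(\log^3n)$ and Markov's inequality. Part (c) fails with probability at most $mLx=o(1)$, and part (d) with probability at most $me^{-n^\kappa/2}$.

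From now on, assume that (E1)–(E5) hold and that $n$ is large.

**Proof of Claim 1.** We have $w_0\to(1+\delta)^2$ and $w_1\to1+\delta$. By (E2), the following hold.

- The anchor has the largest singleton estimate, so $d=w_0$.
- Given $\{o\}$, every node has estimated gain below $w_0$, and only starters can reach $w_1$.
- Given $\{o,v\}$, every true gain is at most $1+p(1-p)=1+\delta-\delta^2+o(1)$, so every estimated gain is below $w_1$.

By the choice of $c$, each $\rho c$ either exceeds $d$ or equals some $w_j$ with $j\ge0$. If $\rho c>d$, no node passes the density test, and the run returns $\emptyset$. Otherwise $d_\rho=d$, and the first scan selects exactly $o$. If $\rho c=w_0$, nothing else is selected. If $\rho c\le w_1$, the second scan selects exactly $v$. If $\rho c=w_1$, nothing is selected after that. The remaining case is $\rho c\le w_2$. ∎

**Proof of Claim 2.** We maintain two invariants while the amplifiers are scanned. First, $G\subseteq\{o,v\}\cup U_l$, so $|G|\le t$. Second, on entering $\mathcal B_i$, all least labels of $G$ in sample $l$ are at most $2^{-i}$. The second holds for $i_0$ because $Z_l(\{o,v\})>Y_0$.

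Let $z\in\mathcal B_i\setminus U_l$. Then $\Delta_l(z|G)=0$. By (E4) and monotonicity, $\Delta_{l'}(z|G)\le\sqrt n$ for every $l'\ne l$. Since $\sigma(z|G)=1$, (5) and (6) give $\hat\sigma(z|G)<w_2$. So $z$ is rejected, which preserves the first invariant.

Next fix a coordinate $u$, and consider the moment when the node $z\in\mathcal B_i$ from (E5a) is scanned. Suppose that $r^{l,u}(G)>2^{-i-1}$ at that moment. The sum of the least labels is at most $m2^{-i}$, and adding $z$ lowers it by at least $2^{-i-2}$. Thus
$$\Delta_l(z|G)\ge\frac{(m-1)2^{-i-2}}{(m2^{-i})^2}\ge\frac{2^i}{5m}\ge\frac{Y_0}{10m^2}.$$
Since $Y_0=n^\kappa D$, (4) and (6) give $\hat\sigma(z|G)\ge w_2\ge\rho c$. The node is affordable, so it is selected. In either case $r^{l,u}(G)\le2^{-i-1}$ at the end of the block, which preserves the second invariant. The claim follows at $i=i_1$. ∎

**Proof of Claim 3.** Let $r$ be the largest of the $m$ least labels of $G$ in sample $l$. By Claim 2, $r\le n^{-1-2\kappa}$.

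By (E2), $Z_l(\{o,v\})\le n\hat\sigma(\{o,v\})\le4n$. So $\{o,v\}$ has a least label of at least $1/(5n)\ge x$ in some coordinate. By (E5c), the amplifiers do not lower it below $x$. Hence $r\ge x$.

By (E5d), some expensive node $z$ has label at most $r/2$ in the coordinate that attains $r$. If no earlier expensive node was selected, $G$ is unchanged when $z$ is scanned, and
$$\hat\sigma(z|G)\ge\frac1n\cdot\frac{(m-1)r/2}{(mr)^2}\ge\frac{n^{2\kappa}}{3m}.$$
This exceeds both $w_2$ and $\rho$, because $\rho\le w_2/c\le4n^\kappa$. Since $|G|\le t$, the node is affordable, so it is selected. ∎

### B.2 Noisy Tests

**Proof of Theorem 7.** Consider an *ideal run* that uses the same noise variables but has $\sigma$ in place of $\hat\sigma$. It is independent of the samples. Let $\zeta=\alpha\tau/(9H)$. We exclude three events, each of probability at most $\alpha/3$.

*Some noise term exceeds $\epsilon$.* This has probability at most $Qe^{-\epsilon/\tau}=\alpha/3$. Outside this event, the ideal answers satisfy the conclusion of the theorem.

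*Some set tested in the ideal run has estimation error above $\zeta/2$.* By independence and (2), this has probability at most $2QK_m(4a^2/(\zeta^2n))^{m-1}$. That is at most $\alpha/3$ for large $K$.

*Some ideal test is close,* meaning that $|\sigma(A)-\sigma(A')+\tau\xi-\theta|\le\zeta$. Condition on the earlier tests, and put
$$g=\theta-\sigma(A)+\sigma(A'),\qquad F(g)=\min\{1,e^{-g/\tau}\}.$$
The test is answered yes with probability $F(g)$. Since $\log F$ is $(1/\tau)$-Lipschitz, the test is close with probability
$$F(g-\zeta)-F(g+\zeta)\le(e^{\zeta/\tau}-e^{-\zeta/\tau})F(g)\le3(\zeta/\tau)F(g).$$
The expected number of positive answers is at most $H$. So the expected number of close tests is at most $3H\zeta/\tau=\alpha/3$.

Outside these three events, induction on the tests shows that the actual run and the ideal run coincide. ∎

**Proof of Corollary 8.** We use the standard density-threshold method (see Badanidiyuru and Vondrák, 2014). Let $a=s(C+1)$ and $\epsilon=\delta/(C+3)$, and answer all tests by the noisy rule.

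For each $\rho=\epsilon,2\epsilon,\dots,\lceil a/\epsilon\rceil\epsilon$, start from $G=\emptyset$ and scan the nodes once, testing $\sigma(z|G)\ge\rho c(z)$. On a yes, add $z$ if it is affordable. If it is not, record $\{z\}$ as a candidate and stop the scan. In both cases, record the final $G$ as a candidate. After all scans, lower $\theta$ from $a$ in steps of $\epsilon$, testing $\sigma(A)\ge\theta$ for every candidate $A$. Output the first candidate that receives a yes.

Here $Q=O(Na/\epsilon+a^2/\epsilon^2)$ and $H=O(Ca/\epsilon)$, so Theorem 7 applies with the stated number of samples. Assume its conclusion, and consider a scan with $\rho\in[\frac23\mathrm{OPT},\frac23\mathrm{OPT}+\epsilon]$.

- If the scan stopped at $z$, then $G\cup\{z\}$ costs more than 1. Hence $\sigma(G)+\sigma(\{z\})\ge\rho-(C+1)\epsilon$.
- Otherwise, submodularity gives $\sigma(z|G)<\rho c(z)$ for all $z\notin G$. Hence $\mathrm{OPT}\le\sigma(G)+\rho$.

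In either case some candidate has influence at least $\mathrm{OPT}/3-(C+1)\epsilon$. The final selection loses at most $2\epsilon$. Since $\mathrm{OPT}\ge1$, the output has influence at least $(1/3-\delta)\mathrm{OPT}$. ∎
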